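# Enumerating the most probable 2-partitions when a polylogarithmic widening leaves few of them

Claude

*Autonomous unpublished manuscript*

**Abstract** When the probability that two elements belong together is only known to lie in an interval, the natural answer to a partitioning problem is the set of non-dominated partitions. Even one of them is NP-hard to find. In this paper, we show that for two clusters this difficulty only arises when the data are ambiguous. We assume that the intervals avoid 0 and 1 and have rational log-odds. We widen each log-odds interval by an arbitrarily small fixed fraction of its length, and then by a multiplicative factor polylogarithmic in the number of elements. We compute the non-dominated 2-partitions of the original instance exactly, in time polynomial in the input size and in the number of non-dominated 2-partitions of the widened instance. In particular, Max Cut is polynomial whenever only polynomially many cuts become optimal under such a polylogarithmic perturbation, whereas Bilu–Linial stability requires a single cut. The exponent of the logarithm is large, so the result is asymptotic.

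## 1 Introduction

A clustering is usually computed from pairwise data that are themselves uncertain. Davot, Destercke and Savourey (2022) attach an interval of probabilities to each pair, and ask for all the partitions that are not certainly less probable than another one. They prove that finding one of them is NP-hard, already for two clusters. Their heuristic may miss solutions and may return wrong ones.

A list of candidate partitions is mostly useful when it is short. It is therefore natural to ask whether the problem becomes easy when the data leave only a few candidates. The size of the answer does not measure this well, since an instance with precise probabilities usually has a single most probable partition and may still be hard. We count instead the candidates that remain when the intervals are widened.

The case of exactly one candidate is the stability assumption of Bilu and Linial (2012). An instance of Max Cut is $\gamma$-stable if the same cut is the unique optimum whenever each weight is multiplied by a factor in $[1,\gamma]$. Makarychev et al. (2014) solve such instances in polynomial time for $\gamma\ge c\sqrt{\log n}\log\log n$, where $c$ is a constant. When several cuts are optimal for some perturbation, their algorithm for weakly stable instances finds one of these cuts, and so do the certified algorithms of Makarychev and Makarychev (2020). That cut need not be optimal for the original weights, and the other candidates are not found. Efficient enumeration under interval weights is known for matroids (Davot et al., 2024), where optimisation is easy.

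In this paper, we pass from one candidate to any number of them. We enumerate the non-dominated 2-partitions exactly, in time polynomial in the input size and in the number of candidates left by a polylogarithmic widening. We assume neither density nor bounded log-odds. To our knowledge, no such algorithm was known for Max Cut, even with a bounded number of candidates. The price is a much higher power of $\log n$ than in the stable case.

## 2 Notations and problem definition

Let $G$ be the complete graph on a set $V$ of $n\ge2$ vertices. An *imprecise probabilistic graph* $(G,\mathcal P)$ gives each edge $e$ a closed interval of probabilities inside $(0,1)$. We describe it by its image $[a_e,b_e]$ under $p\mapsto\ln\frac p{1-p}$, and we assume that $a_e$ and $b_e$ are rationals written in binary. A *realisation* is a vector $t$ with $t_e\in[a_e,b_e]$.

A *$k$-partition* divides $V$ into $k$ non-empty parts. Its probability under $t$ is the product of the $p_e$ over the edges inside a part and of the $1-p_e$ over the other edges. A $k$-partition is *dominated* if another one is strictly more probable under every realisation. We denote by $\mathcal M_k(\mathcal P)$ the set of non-dominated $k$-partitions.

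> Most probable $k$-partitions ($k$-MPP)
> **Input** An imprecise probabilistic graph $(G,\mathcal P)$.
> **Output** The set $\mathcal M_k(\mathcal P)$.

In any graph, $\delta(R)$ is the set of edges with exactly one end in $R$, and $E[R]$ is the set of edges with both ends in $R$. For a function $c$ on the edges, $c(F)$ is its sum over $F$, and $c(R,R')$ is its sum over the edges between two disjoint sets $R$ and $R'$. The next fact is standard for interval data.

*Property 1* A partition $\{S,V\setminus S\}$ belongs to $\mathcal M_2(\mathcal P)$ if and only if it minimises $t(\delta(S))$ among the 2-partitions for some realisation $t$.

***Proof*** Its log-probability is $-t(\delta(S))$ plus a term independent of $S$. The realisation equal to $a_e$ on $\delta(S)$ and to $b_e$ elsewhere maximises its advantage over all the other partitions simultaneously. □

For $0<\varepsilon\le1$ and $\gamma\ge1$, the *widening* $\mathcal P^{\varepsilon,\gamma}$ replaces each interval $[a,b]$ by the interval

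$$\{\theta t \mid 1\le\theta\le\gamma,\ a-\varepsilon(b-a)\le t\le b+\varepsilon(b-a)\}.$$

For precise probabilities, $\varepsilon$ plays no role and we recover the perturbations of Bilu and Linial.

A *signed graph* is a loopless multigraph $(V,E)$ with $m$ edges, each having a positive integer weight $w(e)$ and a sign. An *assignment* $x\in\{-1,1\}^V$ *satisfies* an edge $uv$ if $x_ux_v$ is the sign of that edge. We use the following notations.

- $\operatorname{sat}(x)$ is the set of satisfied edges, and $\operatorname{val}(x)=w(\operatorname{sat}(x))$.
- $\delta(x,y)=\delta(\{v\mid x_v\ne y_v\})$ is the set of edges satisfied by exactly one of $x$ and $y$.
- $x[T\leftarrow y]$ is the assignment equal to $y$ on $T$ and to $x$ elsewhere.
- For $Q\subseteq V$ and $F\subseteq E$, we write $(Q,F)$ for the graph $(Q,F\cap E[Q])$. Its *giant* is its component with more than $|Q|/2$ vertices, if there is one.

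We say that $x$ is *$K$-thick* if

$$w(\delta(R))\le K\,w(\delta(R)\cap\operatorname{sat}(x))\qquad\text{for all }R\subseteq V.$$

An optimal assignment is 2-thick. Conversely, a $K$-thick assignment becomes optimal when the weights of its satisfied edges are multiplied by $K$.

For $Z\subseteq E$, let $Z^x$ be the set of edges of $E$ that join two different components of $(V,\operatorname{sat}(x)\setminus Z)$.

*Property 2* If $x$ is $K$-thick, then $w(Z^x)\le Kw(Z)$. If $y$ satisfies every edge of $\operatorname{sat}(x)\setminus Z$, then $\delta(x,y)\subseteq Z^x$.

***Proof*** For the first claim, sum the thickness inequality over the components. For the second, note that $x_vy_v$ is constant on each component. □

## 3 Analysis

### 3.1 Computational complexity

Our main result is the following.

**Theorem 1** *Fix a rational $\varepsilon\in(0,1]$. There are a factor $\gamma=O\big((\varepsilon^{-1}+\log^2n)^{283}\big)$ and an algorithm that computes $\mathcal M_2(\mathcal P)$ exactly, for every instance of Section 2, in time polynomial in the input size and in $|\mathcal M_2(\mathcal P^{\varepsilon,\gamma})|$.*

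We deduce it from a statement on signed graphs, which is proved in Sections 4 and 5.

**Theorem 2** *Given a signed graph and an integer $\beta\ge2$, one can compute a list $L$ that contains every $\beta$-thick assignment and contains only $\kappa^{282}$-thick assignments, where $\kappa=O(\beta+\log^2n)$. The running time is $|L|^3$ times a polynomial in $\beta$ and in the input size.*

Taking $\beta=2$ and only negative edges gives the next result.

**Corollary 1** *There is a factor $\gamma=(\log n)^{O(1)}$ with the following property. For a graph with positive integer weights $w$, let $N$ be the number of cuts that are maximum for some weights $w'$ with $w\le w'\le\gamma w$. All the maximum cuts for $w$ can be computed in time $N^3$ times a polynomial in the input size.*

The algorithm does not need to know $N$, and its answer is always correct.

Two restrictions of Theorem 1 are forced by known results, applied to the precise log-odds $-w(e)$. First, $\gamma$ cannot be a constant unless P = NP. Stopping the algorithm at the time bound for $N=1$ would solve stable instances of Max Cut without ever giving a wrong answer. This approximates the value of Sparsest Cut within a constant factor (Makarychev et al., 2014), which is NP-hard (OpenAI, 2026). Second, no widening gives the same theorem for $k\ge3$ unless NP = RP, since Max $k$-Cut is hard on $\gamma$-stable instances for every $\gamma$ (Makarychev et al., 2014).

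### 3.2 From intervals to signed graphs

**Construction 1** *For each pair $e$, let $w(e)=\max(|a_e|,|b_e|)$, and ignore $e$ if $w(e)=0$.*

- *If $a_e$ and $b_e$ have the same sign and $\min(|a_e|,|b_e|)\ge\varepsilon w(e)/4$, the pair is* decided. *We create one edge with that sign and with weight $w(e)$.*
- *Otherwise the pair is* undecided. *We create two parallel edges of opposite signs, each with weight $w(e)$.*

The idea is that non-dominated partitions are thick, apart from polynomially many exceptions caused by the requirement that both parts be non-empty.

***Proof of Theorem 1*** After a common scaling, the weights are integers. Let $\beta=\lceil4/\varepsilon\rceil+2$, and let $w_0$ be the weight of a minimum cut of the signed graph. Consider a 2-partition $\{S,V\setminus S\}$, the assignment $x$ equal to 1 exactly on $S$, and put $s(R)=w(\delta(R)\cap\operatorname{sat}(x))$. For any vector $t$ on the pairs, we have

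$$t(\delta(S\triangle R))-t(\delta(S))=\sum_{uv\in\delta(R)}t_{uv}x_ux_v. \tag{1}$$

Let $t$ be a realisation of $\mathcal P$. The pairs carrying a satisfied edge contribute at most $s(R)$ to (1). The other pairs are decided, have total weight at least $w(\delta(R))-2s(R)$, and each contributes at most $-\varepsilon w(e)/4$. Hence (1) is at most $\frac\varepsilon4\big(\beta s(R)-w(\delta(R))\big)$.

Suppose that the partition is non-dominated, and take $t$ from Property 1. For $R\notin\{S,V\setminus S\}$, the quantity (1) is non-negative, so $w(\delta(R))\le\beta s(R)$. For $R=S$, it equals $-t(\delta(S))\ge-w_0$, so $w(\delta(S))\le\beta(s(S)+w_0)$. Thus either $x$ is $2\beta$-thick, or $w_0>0$ and $w(\delta(S))\le2\beta w_0$.

There are $n^{O(\beta)}$ cuts of the second kind (Karger and Stein, 1996), and they can be listed with polynomial delay (Vazirani and Yannakakis, 1992). We add to them the 2-partitions in the list $L$ given by Theorem 2 with parameter $2\beta$. This yields a superset of $\mathcal M_2(\mathcal P)$. Dominance is a strict partial order, so every dominated partition is dominated by a member of $\mathcal M_2(\mathcal P)$. Pairwise comparisons therefore leave exactly $\mathcal M_2(\mathcal P)$.

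It remains to bound $|L|$. Let $K=\kappa^{282}$ and $\gamma=2K/\varepsilon$, and let $x\in L$ be non-constant. An undecided pair has $b_e-a_e\ge3w(e)/4$, $a_e\le\varepsilon w(e)/4$ and $b_e\ge-\varepsilon w(e)/4$. Its widened interval thus contains both $Kw(e)$ and $-Kw(e)$. So $\mathcal P^{\varepsilon,\gamma}$ has a realisation with $t_{uv}x_ux_v\ge Kw(uv)$ on the pairs carrying a satisfied edge, and $t_{uv}x_ux_v\ge-w(uv)$ on the others. For this realisation, (1) is at least $Ks(R)-w(\delta(R))\ge0$ for all $R$. Hence $|L|\le2|\mathcal M_2(\mathcal P^{\varepsilon,\gamma})|+2$. □

## 4 Algorithm

We may assume that the signed graph is connected. Otherwise, we link its components in a tree-like way, using for each link two parallel unit edges of opposite signs. This does not change the $K$-thick assignments for $K\ge2$. Indeed, each link is always half satisfied, and a cut of one component extends to a cut that contains no other edge.

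### 4.1 Subroutines

We use one external result (Räcke, 2008; see also Andersen and Feige, 2009). There is an integer $\alpha=O(\log n)$ such that, for a connected graph with capacities $c$ and at most $n$ vertices, one can compute in polynomial time a list of trees with the following properties.

- The leaves of each tree are the vertices of the graph.
- A tree edge has capacity $c(\delta(S))$, where $S$ is the set of leaves on one of its sides.
- For every vertex set $R$, some tree has a cut of capacity at most $\alpha c(\delta(R))$ that separates $R$ from the other leaves.

From now on, we set

$$h=\lfloor\log_2n\rfloor+1,\qquad\kappa=100(\beta+h+\alpha^2).$$

*Property 3* The following tasks take polynomial time, all data being non-negative.

(a) Given edge weights $c$ and $d$, with $c$ positive on a connected spanning subgraph, find $R$ with $d(\delta(R))>c(\delta(R))$, or certify that $d(\delta(R))\le\alpha c(\delta(R))$ for all $R$.

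(b) Given $X\subseteq V$, integer edge weights $c$, integer vertex weights $\mu$ and an integer $K$, find $R\subseteq X$ with $|R|\le|X|/2$ and $\mu(R)>Kc(R,X\setminus R)$, or certify that $\mu(R)\le\alpha Kc(R,X\setminus R)$ for all $R\subseteq X$ with $|R|\le|X|/2$.

***Proof*** If a tree cut separates $R$, the sets $\delta(S)$ of its edges cover $\delta(R)$. For (a), it thus suffices to test the sets $S$ of all the tree edges.

For (b), use the trees of the graph induced by $X$, after adding a negligible capacity to every pair to make it connected. On each tree, minimise by dynamic programming $K$ times the capacity of a cut separating $R$, minus $\mu(R)$, subject to $|R|\le|X|/2$. A negative value gives the required set. Otherwise, the certificate holds. □

The first subroutine repairs an assignment while giving up few of its satisfied edges. It is a certified algorithm in the sense of Makarychev and Makarychev (2020). We include a proof that covers weights written in binary. It works scale by scale, in the spirit of Caragiannis et al. (2011).

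*Property 4* Given an assignment $z$ and an integer $K\ge1$, one can compute in polynomial time a $\kappa^2K$-thick assignment $z'=\operatorname{rep}_K(z)$ such that

$$K\,w(\operatorname{sat}(z)\setminus\operatorname{sat}(z'))\le\operatorname{val}(z')-\operatorname{val}(z).$$

We say that the edges of $\operatorname{sat}(z)\setminus\operatorname{sat}(z')$ are *lost* by the repair.

***Proof*** First, we show how to compute a $32\alpha^2$-thick assignment of any signed graph. We keep an assignment and working weights, initially $w$. Let $\operatorname{good}(R)$ and $\operatorname{bad}(R)$ be the satisfied and unsatisfied working weight of $\delta(R)$. We maintain

$$\operatorname{bad}(R)\le\theta\operatorname{good}(R)+\tau\quad\text{for all }R,\qquad\text{with }1/4\le\theta\le1/2. \tag{2}$$

This holds initially with $\theta=1/4$ and $\tau=w(E)$. Let $q=\alpha(m+n^2)+16(\lceil\log_2w(E)\rceil+1)$. A stage has two parts.

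1. Apply Property 3(a), where $d$ is the unsatisfied weight, and $c$ is the satisfied weight plus $\tau/q^3$ on every pair. Flip the returned set, and repeat until we obtain the certificate $\operatorname{bad}(R)\le\alpha(\operatorname{good}(R)+n^2\tau/q^3)$.
2. Multiply by $4\alpha$ the working weight of each satisfied edge with $\tau/q^3\le w(e)<q\tau$.

By (2), the first part gains at most $\tau$, so it makes at most $q^3$ flips. Together they flip a set $R_0$ which had $\operatorname{good}(R_0)\le\operatorname{bad}(R_0)$, and hence $\operatorname{good}(R_0)\le2\tau$. After the stage we therefore have $\operatorname{bad}(R)\le\theta\operatorname{good}(R)+4\tau$ for all $R$.

If $\delta(R)$ contains a satisfied edge with $w(e)\ge q\tau$, this gives $\operatorname{bad}(R)\le(\theta+4/q)\operatorname{good}(R)$. Otherwise, the certificate and the second part give $\operatorname{bad}(R)\le\operatorname{good}(R)/4+\alpha(m+n^2)\tau/q^3$. So the inequality in (2) holds with $\theta+4/q$ and $\tau/q^2$.

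After at most $\log_2w(E)+1$ stages, we have $\tau<1$ and still $\theta\le1/2$. By integrality, $\operatorname{bad}(R)\le\operatorname{good}(R)$ for all $R$. Each edge was multiplied at most twice, so the assignment is $32\alpha^2$-thick for $w$.

Now let $a=32\alpha^2$. Multiply the weights of $\operatorname{sat}(z)$ by $a(K+1)$, and compute $z'$ that is $a$-thick for the new weights. It is $a^2(K+1)$-thick for $w$, and $a^2(K+1)\le\kappa^2K$. Thickness on the cut $\delta(z,z')$ shows that the newly satisfied weight is at least $K+1$ times the lost weight. □

The second subroutine builds a hierarchy of well-connected sets. It is a variant of the constructions of Räcke (2002) and Bienkowski et al. (2003).

A *hierarchy* is a family of vertex sets, called *clusters*, obtained from $V$ by recursively dividing each cluster $C$ with $|C|\ge2$ into *children* of size at most $|C|/2$. It has at most $2n$ clusters, and each vertex lies in at most $h$ of them. Given capacities $c$ and $R\subseteq C$, we put

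$$\nu_C(R)=\sum_{T\text{ child of }C}c(R\cap T,V\setminus T).$$

Notice that $\nu_C(R)\ge c(R,V\setminus C)$.

*Property 5* Given non-negative integer capacities $c$, one can compute, in time polynomial in $n$, $m$ and $c(E)$, a hierarchy such that every cluster $C$ with $|C|\ge2$ satisfies

$$\nu_C(R)\le\kappa^2c(R,C\setminus R)\qquad\text{for all }R\subseteq C\text{ with }|R|\le|C|/2. \tag{3}$$

***Proof*** Call $T$ *linked* if $c(R,V\setminus T)\le4h\alpha\,c(R,T\setminus R)$ for all $R\subseteq T$ with $|R|\le|T|/2$. The set $V$ is linked. It suffices to divide a linked set $C$ into linked children so that (3) holds.

We start with the partition into singletons and use the potential $\sum_T(h+\lfloor\log_2|T|\rfloor)\,c(\delta(T))$, whose coefficients lie in $[h,2h)$. We look for two kinds of moves with Property 3(b).

- A part $T$ has a subset $R$ with $|R|\le|T|/2$ and $c(R,V\setminus T)>4h\,c(R,T\setminus R)$. We split $T$ into $R$ and $T\setminus R$. The coefficient of $R$ is smaller than that of $T$, so the potential changes by at most $-c(R,V\setminus T)+4h\,c(R,T\setminus R)<0$.
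- A set $R\subseteq C$ with $|R|\le|C|/2$ has $\nu_C(R)>2(4h\alpha+2)\,c(R,C\setminus R)$ for the current partition. We remove $R$ from all the parts and make it a new part. The potential changes by at most $-h\nu_C(R)+2h\,c(R,C\setminus R)+2h\,c(\delta(R))$. This is negative since $C$ is linked.

The potential is a non-negative integer, initially at most $2hc(E)$. When no move is found, all the parts are linked and (3) holds with the factor $2\alpha(4h\alpha+2)\le\kappa^2$. □

### 4.2 Combination rules and algorithm description

Let $\Omega=nm\kappa^{80}$. For an assignment $x$ and a number $\tau=2^j$, with $j\in\mathbb Z$ and $1/(2\Omega)\le\tau\le w(E)$, define

$$c_{x,\tau}(e)=\min(\lceil w(e)/\tau\rceil,\Omega^2)\ \text{ if }e\in\operatorname{sat}(x),\qquad c_{x,\tau}(e)=0\ \text{ otherwise}.$$

The *clusters of $x$* are those of all the hierarchies computed by Property 5 for these capacities. The assignments $x$ and $-x$ have the same clusters.

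For two assignments $s$ and $z$, let $\mu(v)$ be the weight of the edges of $\delta(s,z)$ incident to $v$. Starting from $\{V\}$, we split a part $X$ whenever Property 3(b), applied with $w$, $\mu$ and $K=\kappa^{16}$, returns a subset of $X$. We denote the final partition by $\Pi(s,z)$.

Each triple $(x,z,s)$ of assignments produces *candidates* by three rules.

**Rule 1 (Overwriting)** *For each cluster $C$ of $x$, produce $s[C\leftarrow z]$.*

**Rule 2 (Majority)** *For each cluster $C$ of $x$, produce the vertex-wise majority of $z$, $z[C\leftarrow x]$ and $s$.*

**Rule 3 (Extraction)** *For each $X\in\Pi(s,z)$, produce $s[X\leftarrow z]$.*

> **Algorithm 1:** Closure method
>
> **Data:** A connected signed graph and an integer $\beta\ge2$.
> **Result:** A list $L$ of assignments.
>
> $L\leftarrow\{\pm\operatorname{rep}_\kappa(1,\dots,1)\}$;
> **while** some triple $(x,z,s)\in L^3$ has not been processed **do**
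> &emsp;**forall** candidates $y$ of this triple and $K\in\{\kappa,\kappa^{90},\kappa^{280}\}$ **do**
> &emsp;&emsp;add $\operatorname{rep}_K(y)$ and $-\operatorname{rep}_K(y)$ to $L$;
> &emsp;**end**
> **end**
> **return** $L$;

Every member of $L$ is $\kappa^{282}$-thick, and each triple is processed in polynomial time. To prove Theorem 2, it remains to show that no $\beta$-thick assignment is missed.

## 5 Correctness

In this section, $L$ is the final list. Given a missing assignment, we take a member of $L$ that is close to it and construct a closer one, as in proximity search (Conte and Uno, 2019).

The set of vertices that should be flipped is unknown to the algorithm. We describe it by clusters with holes (Section 5.1). One such set can be overwritten with little damage (Section 5.2). Doing this for all of them (Sections 5.3 and 5.4) brings us close enough for Rule 3 to make progress (Section 5.5). The two nested growth processes were suggested by Korhonen's (2020) enumeration of small separators, and Rule 2 by the majority interpolation of Baker and Pixley (1975).

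### 5.1 Covering a cut by cores

Fix capacities $c$ and a hierarchy satisfying (3). A *core* consists of a cluster $C$, a family of disjoint clusters inside $C$ called its *holes*, and a non-empty set $Q\subseteq C$ that avoids the holes and satisfies

$$c(\delta(R))\le\kappa^3c(R,Q\setminus R)\qquad\text{for all }R\subseteq Q\text{ with }|R|\le|Q|/2. \tag{4}$$

Its *body* $D$ is $C$ minus the holes. Its *cost* is $c(\delta(C))+c(\delta(Q))+\sum_{T\text{ hole}}c(\delta(T))$.

*Property 6* For every $B\subseteq V$, there is a family of cores with distinct clusters $C$ such that the sets $Q$ cover $V$, each body lies in $B$ or in $V\setminus B$, and the total cost is at most $\kappa^7c(\delta(B))$.

***Proof*** Let $\lambda=\kappa^2$. For $X\subseteq C$ with $|X|\le|C|/2$, let $\operatorname{cov}(X)$ be the family of maximal clusters inside $C$ that have more than half of their vertices in $X$. They are disjoint, differ from $C$ and cover $X$. We claim that

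$$\sum_{T\in\operatorname{cov}(X)}c(\delta(T))\le\lambda h\,c(X,C\setminus X). \tag{5}$$

By (3), we have $c(T\setminus X,V\setminus T)\le\lambda c(T\cap X,T\setminus X)$ for each such $T$. The parent $T'$ of $T$ has at most half of its vertices in $X$. So the terms $c(T\cap X,V\setminus T)$ of its children sum to at most $\nu_{T'}(T'\cap X)\le\lambda c(T'\cap X,T'\setminus X)$. Each cluster is charged at most once, and each edge lies inside at most $h$ clusters. This proves (5).

We now treat clusters recursively, starting with $V$. A singleton $C$ gives the core with no hole and $Q=C$. For a larger cluster $C$, let $X$ be the smaller of $C\cap B$ and $C\setminus B$, and let $b_C=\lambda h\,c(X,C\setminus X)$.

If $\nu_C(C)\le4\lambda b_C$, we create no core and treat all the children. Their boundaries have total capacity $\nu_C(C)$.

Otherwise, summing (3) shows the following fact: every partition of $C$ into sets of size at most $|C|/2$ has capacity more than $2b_C$ between its parts. We take $\operatorname{cov}(X)$ as the holes. By (5) and the fact, the body has more than $|C|/2$ vertices. Among the sets $Y\subseteq C$ that contain the holes and have $|Y|\le|C|/2$, choose one minimising $c(Y,C\setminus Y)$. Put $Q=C\setminus Y$, so that $c(Y,Q)\le b_C$.

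Let $R\subseteq Q$ with $|R|\le|Q|/2$, and suppose that $c(R,Q\setminus R)<c(R,Y)$. Then $Y\cup R$ has a smaller cut than $Y$, so it has more than $|C|/2$ vertices. The partition $\{Y,R,Q\setminus R\}$ now contradicts the fact. Hence $c(R,C\setminus R)\le2c(R,Q\setminus R)$, and (3) gives $c(\delta(R))\le2(1+\lambda)c(R,Q\setminus R)$. This proves (4). We create this core and treat the clusters of $\operatorname{cov}(Y)$, whose boundaries have total capacity at most $\lambda hb_C$.

Each cluster is treated at most once, and the sets $Q$ cover $V$. The boundaries of the treated clusters sum to at most $4\lambda h\sum_Cb_C$. A core costs at most $2c(\delta(C))+2b_C$, with $b_C=0$ for singletons. Since $\sum_Cb_C\le\lambda h^2c(\delta(B))$, the total cost is at most $10\lambda^2h^3c(\delta(B))\le\kappa^7c(\delta(B))$. □

### 5.2 Overwriting one core

A core may have many holes, so the algorithm cannot try all the possible bodies. The next property shows that it nevertheless simulates the overwriting of a body.

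*Property 7* Let $x,z\in L$, where $z$ is $\kappa^{92}$-thick, and consider a core made of clusters of $x$. Put $\hat z=z[D\leftarrow x]$ and

$$Z=\delta(C)\cup\bigcup_{T\text{ hole}}\delta(T)\cup\big(\delta(x,z)\cap E[C]\big).$$

There are $z'\in L$ and $F\subseteq E$ with $w(F)\le2\kappa^{-90}w(Z)$ such that the following hold.

(a) $\operatorname{sat}(z)\setminus\operatorname{sat}(z')\subseteq Z\cup F$.

(b) Suppose that $(Q,\operatorname{sat}(x)\setminus F)$ has a giant $Q^\circ$. If $z=\hat z$ on a set $W$ and $(W\cup Q^\circ,\operatorname{sat}(\hat z)\setminus F)$ is connected, then $z'=\hat z$ on $W\cup Q^\circ$.

***Proof*** We keep a current assignment $s\in L$, initially $z$. A *step* forms a candidate and replaces $s$ by its repair $\pm\operatorname{rep}_{\kappa^{280}}$. The sign is chosen so that the repair changes at most half of $Q$.

The first step uses the candidate $z[C\leftarrow x]$. We then make $\ell=\kappa^{90}$ rounds. A round consists of one step with the majority of $z$, $z[C\leftarrow x]$ and $s$, followed by one step with $s[T\leftarrow z]$ for each hole $T$. By Rules 1 and 2, we never leave $L$. Let $z'$ be the last assignment, and let $F_1$ be the set of all the edges lost by these repairs.

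First, we bound $w(F_1)$. Consider the components of $(V,\operatorname{sat}(z)\setminus(Z\cup F_1))$. On each of them, every assignment met is equal to $z$ or to $-z$. This holds for $z[C\leftarrow x]$ by the definition of $Z$. It is preserved by majorities, by overwriting a hole, and by repairs. This proves (a) for any $F\supseteq F_1$.

By Property 2, only the edges of $Z^*=(Z\cup F_1)^z$ ever change status, and $w(Z^*)\le\kappa^{92}(w(Z)+w(F_1))$. Forming the first candidate, or a majority, decreases the value by at most $w(Z^*)$. The holes are disjoint, so overwriting all of them in one round costs at most $2w(Z^*)$. Moreover, $\operatorname{val}(z')\le\operatorname{val}(z)+w(Z^*)$. The repairs thus gain at most $(3\ell+2)w(Z^*)$ in total. Property 4 gives

$$\kappa^{280}w(F_1)\le4\kappa^{182}(w(Z)+w(F_1)),$$

and hence $w(F_1)\le\kappa^{-90}w(Z)$.

If $(Q,\operatorname{sat}(x)\setminus F_1)$ has no giant, we take $F=F_1$. Otherwise, let $Q^\circ$ be its giant, let $N=\{v\mid z_v=\hat z_v\}$, and let $\Lambda=(N\cup Q^\circ,\operatorname{sat}(\hat z)\setminus F_1)$. Call a vertex *right* when its current value is that of $\hat z$. The first candidate makes all of $D$ right. From then on, two facts hold.

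- Forming a candidate never spoils a right vertex of $N\cup Q^\circ$. A right vertex of $N$ agrees with $z$. A right vertex of $Q^\circ$ agrees with $z[C\leftarrow x]$ and lies in no hole.
- A repair never spoils a vertex joined to $Q^\circ$ by a path of right vertices in $\Lambda$. No edge of $\Lambda$ is lost, so the repair flips either all or none of $Q^\circ$ and the path. The choice of the sign excludes the first case.

Give length 1 to the edges of $\delta(C)\cup\bigcup_T\delta(T)$ and length 0 to the others. Each component formed by the edges of length 0 in $\Lambda$ lies in $D$, in $V\setminus C$ or in one hole. The component containing $Q^\circ$ is right from the first step. Every other component lies in $N$, and in each round some candidate makes it entirely right. This is the majority if the component lies in $D$ or in $V\setminus C$, and the overwriting of its hole otherwise. By induction, the vertices at distance at most $j$ from $Q^\circ$ are right from the end of round $j$ on.

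For some $j<\ell$, the set $F_2$ of edges of $\Lambda$ between distances $j$ and $j+1$ has weight at most $w(Z)/\ell$. Take $F=F_1\cup F_2$. No edge of $F_2$ lies inside $Q$, so the giant is still $Q^\circ$. A set $W\cup Q^\circ$ as in (b) is connected in $\Lambda$ without using $F_2$. It therefore lies within distance $j$ of $Q^\circ$, and it is right. □

### 5.3 An anchor and a local target

Let $x^*$ be $\beta$-thick and let $H=\operatorname{sat}(x^*)$. Among the $\kappa^3$-thick members of $L$, which include the initial ones, choose $x$ maximising $w(H\cap\operatorname{sat}(x))$. Toward a contradiction, we suppose from now on that $x\ne\pm x^*$.

We first replace $x^*$ by a nearby target $y$. The set $A$ below will serve to fix the global sign of the assignments.

*Property 8* There are a set $A\subseteq V$ with $\rho=w(H\cap\delta(A))>0$ and an assignment $y$ equal to $x$ on $A$ such that the following hold.

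(a) For $R\subseteq A$ with $|R|\le|A|/2$, the edges of $\operatorname{sat}(x)$ between $R$ and $A\setminus R$ have weight at least $\kappa^{-2}w(\delta(R))$.

(b) $w(\operatorname{sat}(x)\setminus\operatorname{sat}(y))\le(\beta+1)\rho$.

(c) The edges of $H$ satisfied by $x$ and not by $y$ have weight at most $\rho/8$. The edges of $H\cap\delta(A)$ satisfied by $y$ and not by $x$ have weight at least $3\rho/4$.

(d) $y$ is $\kappa^8$-thick.

***Proof*** Let $w_1$ be the restriction of $w$ to $H$, and $w_2$ its restriction to $H\cap\operatorname{sat}(x)$. Put $\theta(i)=\frac1{10}\big(1-\frac{\log_2i}{2h}\big)$. Let $A$ be an inclusion-minimal non-empty set with

$$w_2(\delta(A))<\theta(|A|)\,w_1(\delta(A)).$$

Such a set exists. The cut $\delta(x,x^*)$ has $w_2$-weight zero, and its $w_1$-weight is positive because the graph is connected and $x^*$ is thick.

Let $R\subseteq A$ be non-empty with $|R|\le|A|/2$. Both $R$ and $A\setminus R$ violate the inequality, and $\theta(|R|)\ge\theta(|A|)+\frac1{20h}$. Adding the two violations gives

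$$w_2(\delta(A))+2w_2(R,A\setminus R)\ge\theta(|A|)\rho+\frac{w_1(\delta(R))}{20h}.$$

Hence $w(\delta(R))\le\beta w_1(\delta(R))\le40h\beta\,w_2(R,A\setminus R)$, which proves (a).

Call *heavy* the edges of $(\operatorname{sat}(x)\setminus\delta(A))\cup(H\cap\delta(A))$, and divide the weight of every other edge by $\kappa^5$. Let $y$ be optimal for these new weights among the assignments equal to $x$ on $A$. Let $a$ be the weight of the heavy edges that $y$ does not satisfy.

Since $w(\delta(A))\le\beta\rho$, we have $w(\operatorname{sat}(x)\setminus\operatorname{sat}(y))\le a+\beta\rho$. By the thickness of $x$, this gives $w(\delta(x,y))\le\kappa^3(a+\beta\rho)$. Now compare $y$ with the assignment $x'$ obtained from $x$ by flipping $V\setminus A$. The heavy edges not satisfied by $x'$ have weight $w_2(\delta(A))<\rho/10$, and $w(\delta(x',y))\le\kappa^3(a+2\beta\rho)$. The optimality of $y$ gives

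$$a\le\rho/10+\kappa^{-2}(a+2\beta\rho),$$

so $a\le\rho/8$. This proves (b). It also proves (c), since the edges of $H\cap\operatorname{sat}(x)$ and of $H\cap\delta(A)$ are heavy and $1-\frac1{10}-\frac18\ge\frac34$.

For (d), take any $R$. By complementing, we may assume that $|R\cap A|\le|A|/2$. Let $s=w(\delta(R)\cap\operatorname{sat}(y))$. By (a), $w(\delta(R\cap A))\le\kappa^2s$. Flipping $R\setminus A$ does not improve $y$ for the new weights, so

$$w(\delta(R\setminus A))\le2\kappa^5w(\delta(R\setminus A)\cap\operatorname{sat}(y))\le2\kappa^5(1+\kappa^2)s.$$

Adding the two bounds gives $w(\delta(R))\le\kappa^8s$. □

### 5.4 Reaching the local target

*Property 9* There are $z\in L$ and $U\subseteq V$ such that $z=y$ on $U$, the set $U$ contains more than half of $A$, and

$$w(\delta(U))\le2\kappa^{-18}\rho,\qquad w(\delta(x,z))\le2\kappa^{14}\rho.$$

***Proof*** Let $\tau$ be the power of two with $\rho/(2\Omega)<\tau\le\rho/\Omega$, and let $c=c_{x,\tau}$. Since $x$ is $\kappa^3$-thick,

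$$w(\delta(R))\le\kappa^3\tau\,c(\delta(R))\qquad\text{whenever }c(\delta(R))<\Omega^2. \tag{6}$$

Apply Property 6 to $B=\{v\mid x_v\ne y_v\}$. By Property 8(b), $c(\delta(B))\le(\beta+1)\rho/\tau+m\le\kappa\rho/\tau$. The total cost of the cores is thus at most $\kappa^8\rho/\tau<\Omega^2$, and (6) gives

$$\sum_{\text{cores}}\Big(w(\delta(C))+w(\delta(Q))+\sum_{T\text{ hole}}w(\delta(T))\Big)\le\kappa^{11}\rho. \tag{7}$$

Each core has a sign $\sigma$ such that $y=\sigma x$ on its body.

*The process.* We keep an assignment $z\in L$, initially $x$, and an edge set $\Phi$, initially empty. A vertex is *right* when $z_v=y_v$. We make $\ell=\kappa^{40}$ rounds. In each round, we make the following *call* for each core in turn.

1. Apply Property 7 to $\sigma x$, $z$ and this core. It returns $z'$ and $F$. Add $F$ to $\Phi$.
2. Let $Q^\circ$ be the giant of $(Q,\operatorname{sat}(x)\setminus F)$. In the graph formed by the right vertices and the edges of $\operatorname{sat}(y)\setminus\Phi$, let $W$ be the component that contains more than half of $A$. The call is *accepted* if both sets exist and $(W\cup Q^\circ,\operatorname{sat}(y)\setminus F)$ is connected.
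3. If the call is accepted, replace $z$ by $\pm\operatorname{rep}_{\kappa^{90}}(z')$, with the sign for which the repair changes at most half of $A$. Add the lost edges to $\Phi$.

Rule 1 produces each member of $L$ as a candidate, so $z$ stays in $L$. It is always $\kappa^{92}$-thick. In an accepted call, $\hat z=z[D\leftarrow\sigma x]$ equals $y$ on $W\cup Q^\circ$, and equals $z$ on $W$. By Property 7(b), $z'=y$ on $W\cup Q^\circ$.

*Few edges are damaged.* From now on, $\Phi$ is the final set. Let $\varphi\ge w(\Phi)$ be the total weight added to it, counted with repetitions. Let $Z_0$ be the union of the sets $\delta(C)$ and $\delta(T)$ over all the cores and their holes.

By induction with Property 7(a), the edges of $\operatorname{sat}(x)\setminus(Z_0\cup\Phi)$ are satisfied throughout the process. By Property 2, $\delta(x,z)$ always lies in $Z^*=(Z_0\cup\Phi)^x$, and $w(Z^*)\le\kappa^3(\kappa^{11}\rho+\varphi)$. An edge lies inside at most $h$ clusters. In one round, the weights $w(Z)$ of Property 7 thus sum to at most

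$$\kappa^{11}\rho+h\,w(Z^*)\le M,\qquad\text{where }M=\kappa^4(\kappa^{11}\rho+\varphi).$$

The sets $F$ have total weight at most $2\kappa^{-90}\ell M$. Passing from $z$ to $z'$ decreases the value by at most $2w(Z)$. So the repairs of step 3 gain at most $2\ell M+w(Z^*)\le3\ell M$, and they lose weight at most $3\kappa^{-90}\ell M$. Hence $\varphi\le5\kappa^{-46}(\kappa^{11}\rho+\varphi)$, which gives

$$\varphi\le\kappa^{-34}\rho,\qquad w(\delta(x,z))\le w(Z^*)\le2\kappa^{14}\rho.$$

Let $\Psi$ consist of $\Phi$ and of all the sets $\delta(R)$, where $R$ is a non-giant component of $(Q,\operatorname{sat}(x)\setminus F)$ in some call. For one call, (4) gives

$$\sum_Rc(\delta(R))\le2\kappa^3c(F)\le\kappa^4(w(F)/\tau+m)<\Omega^2.$$

There are at most $2n\ell$ calls. By (6),

$$w(\Psi)\le\varphi+\kappa^7(\varphi+2n\ell m\tau)\le\kappa^{-26}\rho.$$

The graph $(A,\operatorname{sat}(x)\setminus\Psi)$ has a giant $A^\circ$. Otherwise, summing Property 8(a) over its components would give $\rho\le w(\delta(A))\le2\kappa^2w(\Psi)<\rho$.

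*The right vertices spread.* Let $\Lambda=(V,\operatorname{sat}(y)\setminus\Psi)$. The set $A^\circ$ is connected in $\Lambda$ and is initially right. Consider a set of right vertices that contains $A^\circ$ and is connected in $\Lambda$. It lies in $W$ at the next call, so it is right in $z'$ if that call is accepted. The repair then loses no edge of $\Lambda$ and changes at most half of $A$, so it does not flip this set. Such a set therefore remains right forever.

Give length 1 to the edges that belong to some $\delta(Q)$, and length 0 to the others. We claim that the vertices at distance at most $j$ from $A^\circ$ in $\Lambda$ are right from the end of round $j$ on.

Call *piece* a component formed by the edges of length 0 in $\Lambda$. Each piece lies inside some set $Q$, and $x_vy_v$ is constant on $Q$. So the pieces that meet $A^\circ$ are right from the start, which proves the claim for $j=0$. If the whole component of $\Lambda$ containing $A^\circ$ lies inside one set $Q$, the same argument proves the claim for all $j$. Suppose that it does not.

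Let $J$ be a piece at distance $j+1$. Take a core with $J\subseteq Q$, and consider its call in round $j+1$. If $J$ met a non-giant component $R$ of $(Q,\operatorname{sat}(x)\setminus F)$, then $\delta(R)\subseteq\Psi$ would force the whole component of $\Lambda$ to lie inside $R$. We excluded this, so $Q^\circ$ exists and contains $J$. By induction, the vertices at distance at most $j$ lie in $W$, and one of them is adjacent to $J$ in $\Lambda$. The call is therefore accepted, and $J$ is right in $z'$. As above, it stays right during the repair and afterwards. This proves the claim.

By (7), for some $j<\ell$ the edges of $\Lambda$ between distances $j$ and $j+1$ have weight at most $\kappa^{11}\rho/\ell$. Let $U$ be the set of vertices at distance at most $j$, and let $z$ be the final assignment. Then $A^\circ\subseteq U$, $z=y$ on $U$, and $w(\delta(U)\cap\operatorname{sat}(y))\le2\kappa^{-26}\rho$. Property 8(d) gives $w(\delta(U))\le2\kappa^{-18}\rho$. □

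### 5.5 Making progress

The assignment $z$ may be worse than $x$ outside $U$. Rule 3 discards this part.

***Proof of Theorem 2*** Take $z$ and $U$ from Property 9. Put $g(e)=w(e)$ if $e\in H$ is satisfied by $z$ and not by $x$. Put $g(e)=-w(e)$ if $e\in H$ is satisfied by $x$ and not by $z$. Put $g(e)=0$ otherwise.

An edge of $\delta(A)$ that is not inside $U$ belongs to $\delta(U)$ or to $\delta(A\setminus U)$. By Property 8(a), $w(\delta(A\setminus U))\le\kappa^2w(\delta(U))$. Since $z=y$ on $U$, Property 8(c) gives

$$g(E[U])\ge3\rho/4-\rho/8-(1+\kappa^2)w(\delta(U))\ge\rho/2.$$

Consider the partition $\Pi(x,z)$ and its vertex weights $\mu$, for which $\mu(V)\le4\kappa^{14}\rho$. During its construction, each vertex lies on the small side of at most $h$ splits. So the edges between different parts have weight at most $h\kappa^{-16}\mu(V)\le\rho/1000$.

Let $U'$ be the union of the parts that have more than half of their vertices in $U$. The certificates of Property 3(b) give

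$$\mu(U\triangle U')\le\alpha\kappa^{16}w(\delta(U))\le\rho/50.$$

An edge inside exactly one of $U$ and $U'$ has an end in $U\triangle U'$. Summing over the parts $X\subseteq U'$, we obtain

$$\sum_X\big(g(E[X])-w(\delta(X))\big)\ge\rho/2-\rho/50-3\rho/1000>0.$$

Thus some part $X$ has $g(E[X])>w(\delta(X))$. The candidate $s=x[X\leftarrow z]$ of Rule 3 then satisfies a larger weight of $H$ than $x$ does.

Finally, let $s'=\operatorname{rep}_\kappa(s)$, and let $a$ be the weight lost by this repair. By Property 4, $w(\delta(s,s'))\ge\kappa a$. Since $x^*$ is $\beta$-thick, $w(H\cap\delta(s,s'))\ge\kappa a/\beta\ge2a$. The repair therefore does not decrease the satisfied weight of $H$. But $s'$ is a $\kappa^3$-thick member of $L$, which contradicts the choice of $x$. Hence $x=\pm x^*$, and $x^*\in L$. □

## 6 Conclusion

We showed that the most probable 2-partitions can be enumerated exactly in polynomial time, provided that a polylogarithmic widening of the intervals leaves polynomially many of them. For Max Cut, at this larger perturbation factor, the uniqueness required by Bilu–Linial stability can thus be replaced by a polynomial bound on the number of optima.

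We did not try to optimise the exponent of the logarithm, and the algorithm is not practical as it stands. A first question is whether a factor close to $\sqrt{\log n}$ suffices, as it does for a single candidate. A second one is whether Theorem 1 holds with $\varepsilon=0$, in which case the widening would never move an interval across probability $1/2$.
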